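# Testing Monotone Reweightings of Unknown Totally Positive Distributions on High-dimensional Real Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of deciding from samples whether two unknown distributions $P$ and $Q$ on $[0,1]^n$ are equal or $\varepsilon$-far in total variation distance. In general, no finite number of samples is enough. Adamaszek, Czumaj and Sohler (SODA 2010) showed that $O(n/\varepsilon^2)$ samples suffice when $Q$ is uniform and $P$ has a monotone density.

We show that the reference $Q$ need not be known and need not have independent coordinates. If $Q$ has a totally positive (MTP$_2$) density and the ratio $dP/dQ$ is monotone, then $O(n\log n/\varepsilon^2+n\log^2 n)$ samples suffice. We assume neither smoothness nor any bound on the strength of the correlations. For fixed $\varepsilon\le\frac12$ the bound is optimal up to a polylogarithmic factor.

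The proof rests on a new correlation inequality. On the Boolean cube, it gives every totally positive $Q$ a linear statistic of variance at most $n$ whose mean rises by at least $2d_{TV}(P,Q)$ under every monotone reweighting $P$. For the uniform distribution no smaller variance is possible.

## 1 Introduction.

On a finite domain, two distributions can be compared using a number of samples that is sublinear in the size of the domain [3]. This number still grows with the domain, so on a continuous domain some promise is needed. Adamaszek, Czumaj and Sohler [1] asked which testing problems remain solvable there, and listed the equality of two distributions among those that do not. They also gave a positive example. Building on work of Rubinfeld and Servedio [16] for $\{0,1\}^n$, they tested uniformity of a monotone density on $[0,1]^n$ with $O(n/\varepsilon^2)$ samples.

Their theorem can be read as a method for detecting selection bias. A population is described by $n$ features, individuals with larger features are more likely to be recorded, and we ask whether the records are representative. The theorem covers a population that is known exactly and has independent features. In this paper the population is known only through samples, and its features may have strong positive dependence.

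### 1.1 Total positivity and monotone reweightings.

Our domains are $[0,1]^n$ and *finite grids*, that is, products of finite chains. We assume $n\ge2$. Points are ordered coordinatewise, and $x\vee y$ and $x\wedge y$ denote the coordinatewise maximum and minimum. *Monotone* means nondecreasing, and an *up-set* is a set with a monotone indicator. On a grid, "density" means probability mass function.

**Definition 1.** *Distributions $P,Q$ with densities $p,q$ are* $\varepsilon$-far *if $d_{TV}(P,Q)=\frac12\int|p-q|\ge\varepsilon$.*

**Definition 2.** *$Q$ is* totally positive *if it has a density $q$ such that, for all $x,y$,*
$$q(x\vee y)\,q(x\wedge y)\ge q(x)\,q(y).$$

This is also called the MTP$_2$ or FKG lattice condition. It holds for product densities, for ferromagnetic Ising models at every temperature, and for Gaussians with nonnegative partial correlations. It is preserved when coordinates are hidden [9, 13].

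**Definition 3.** *$P$ is a* monotone reweighting *of $Q$ if $p=hq$ for some $h\ge0$ that is monotone on $\{q>0\}$.*

The monotone distributions of [1] are monotone reweightings of the uniform distribution.

### 1.2 Unknown references are usually beyond reach.

Some assumption on $Q$ is necessary, already for $n=2$. Let $Q$ be uniform on $k$ disjoint open squares of side $1/k$ placed along the antidiagonal. Points in different squares are incomparable, so every redistribution of mass among the squares is a monotone reweighting. A tester would then test uniformity on $k$ points, which takes $\Omega(\sqrt k)$ samples [3], and $k$ is arbitrary.

Total positivity excludes this example, but the two obvious approaches still fall short. The first is to learn $Q$ and transform it into the uniform distribution. This is impossible, because the class contains all product densities and these cannot be learned in total variation.

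The second is to compare the two means of the statistic $\|x\|_1$ used in [1, 16]. On the Boolean cube this works with $O(n^2/\varepsilon^2)$ samples, and the quadratic dependence is real. Let $x_1$ be a fair bit, let $x_2=\dots=x_n$ be an independent fair bit, and let $h=2x_1$. The mean of $\|x\|_1$ moves by $\frac12$, while its standard deviation is of order $n$.

In this example one would give the duplicated coordinates small weights. The difficulty is to prove that lowering the weights of correlated coordinates never loses the signal, even though $h$ may depend on those very coordinates.

### 1.3 A correlation inequality on the Boolean cube.

For a totally positive $Q$ on $\{0,1\}^n$ and an up-set $A$, it is known that
$$\mathrm{Cov}(1_A,\|x\|_1)\ge \mathrm{Var}(1_A).$$
This is a special case of an inequality of Duminil-Copin, Raoufi and Tassion [8]. Graham and Grimmett [12] obtained logarithmic gains for symmetric events. These bounds do not grow with the variance of $\|x\|_1$, which is what a tester needs.

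We prove one that does (Theorem 2.1). For instance, if $Q$ is also invariant under a transitive group of coordinate permutations, then every up-set satisfies
$$\mathrm{Cov}(1_A,\|x\|_1)\ \ge\ 2\sqrt{\mathrm{Var}(\|x\|_1)/n}\cdot \mathrm{Var}(1_A). \tag{1.1}$$
Thus correlations amplify the signal at least as much as they amplify the noise. Without symmetry, the same is true for suitable weights (Corollary 2.1).

We also obtain a quantitative FKG inequality for totally positive distributions on $\{0,1\}^n$ (Corollary 2.2). For the uniform distribution, inequalities in this spirit were studied by Talagrand [19] and by Friedgut, Kahn, Kalai and Keller [11].

The proof removes one coordinate at a time. If the coordinate is rarely pivotal for $A$, its removal loses little variance, and a small weight pays for the loss. If it is often pivotal, then $A$ inherits its correlations with the other coordinates. Two devices are borrowed. Replacing a set by a random level set of its conditional probability is the step of the evolving set process of Morris and Peres [15]. Our weights are a diagonal scaling of a covariance matrix in the sense of Sinkhorn [18].

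### 1.4 Main contribution: Testing against an unknown totally positive reference.

Our main result, Theorem 3.2, is a tester that uses
$$O\big(n\log n/\varepsilon^2+n\log^2 n\big)$$
samples from two unknown densities on $[0,1]^n$. With probability at least $\frac34$, it accepts whenever $P=Q$. With the same probability, it rejects whenever $Q$ is totally positive and $P$ is an $\varepsilon$-far monotone reweighting of $Q$. Its running time is nearly linear in the size of the sample. Since $\Omega(n/\log^2n)$ samples are needed for $\varepsilon=\frac12$ even when $Q$ is uniform, an unknown and correlated reference costs only logarithmic factors.

Work following [1] has treated unate distributions [14], conditional samples [4], and learning and distance estimation [17]. The reference in these works is uniform, and in the related work on convex truncation [6] it is the standard Gaussian. The testers of [5] allow a correlated reference, but both distributions must be Ising models. The two-sample tester of [7] measures distance by unions of a bounded number of boxes. We know of no earlier published bound for our problem that is polynomial in $n$ on the real cube, or subquadratic on the Boolean cube.

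## 2 Warm-up: The Boolean cube.

Expectations and covariances are taken under $Q$ unless marked otherwise. Let $Q$ be totally positive on a finite grid, let $\phi,\psi$ be monotone, and let $S$ be a set of coordinates. We use three standard facts.

**(F1)** $\mathrm{Cov}(\phi,\psi)\ge0$. The same holds after conditioning on a set that is closed under $\vee$ and $\wedge$. This is the FKG inequality [10].

**(F2)** $\mathbf E[\phi\mid x_S]$ is monotone on the support of $x_S$. To compare $y\le y'$, condition on $x_S\in\{y,y'\}$ and apply (F1) to $\phi$ and $1[x_S\ge y']$.

**(F3)** We have
$$\mathrm{Cov}(\phi,\psi)=\mathrm{Cov}(\mathbf E[\phi\mid x_S],\psi)+\mathbf E\,\mathrm{Cov}(\phi,\psi\mid x_S),$$
and both terms are nonnegative by (F1) and (F2).

A function that is monotone on part of a finite grid has a monotone extension to the whole grid. We use such extensions without comment.

The following lemma serves both the Boolean and the real cube. Fix a monotone $g$. For an up-set $A$ determined by $x_1,\dots,x_k$, write
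$$y=(x_1,\dots,x_{k-1}),\qquad \rho=Q[A\mid y],\qquad A_u=\{\rho>u\},$$
$$V=\int_0^1\big(Q[A_u]-Q[A]\big)^2\,du,\qquad D=\mathbf E\,\mathrm{Cov}(1_A,g\mid y).$$

**Lemma 2.1.** *Let $Q$ be totally positive on a finite grid, let $g$ be monotone, and let $\kappa>0$. Suppose that $D\ge\kappa V$ for every $k\ge1$ and every up-set $A$ determined by $x_1,\dots,x_k$ with $\mathrm{Cov}(1_A,g)\le\kappa/4$. Then, for every up-set $A$ and every monotone reweighting $P$ of $Q$,*
$$\mathrm{Cov}(1_A,g)\ge\kappa\,\mathrm{Var}(1_A),\qquad \mathbf E_Pg-\mathbf E_Qg\ge\kappa\, d_{TV}(P,Q). \tag{2.1}$$

*Proof.* We prove the first inequality by induction on $k$. The case $k=0$ is trivial. So is the case $\mathrm{Cov}(1_A,g)>\kappa/4$, because $\mathrm{Var}(1_A)\le\frac14$.

In the remaining case, $D\ge\kappa V$. By (F2), each $A_u$ is an up-set determined by $y$. Since $\rho=\int_0^11_{A_u}\,du$, we have $\int_0^1Q[A_u]\,du=Q[A]$, and therefore
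$$\int_0^1\mathrm{Var}(1_{A_u})\,du=\mathrm{Var}(1_A)-V.$$
By (F3) and the induction hypothesis,
$$\mathrm{Cov}(1_A,g)=\int_0^1\mathrm{Cov}(1_{A_u},g)\,du+D\ \ge\ \kappa\,\mathrm{Var}(1_A)-\kappa V+D\ \ge\ \kappa\,\mathrm{Var}(1_A).$$

For the second inequality, apply the first to the level sets of $h$. With $x,x'$ independent samples from $Q$,
$$\mathbf E_Pg-\mathbf E_Qg=\mathrm{Cov}(h,g)\ge\kappa\int_0^\infty\mathrm{Var}(1[h>t])\,dt=\frac\kappa2\,\mathbf E|h(x)-h(x')|.$$
By Jensen's inequality this is at least $\frac\kappa2\mathbf E|h-1|=\kappa\,d_{TV}(P,Q)$. □

**Theorem 2.1.** *Let $Q$ be totally positive on $\{0,1\}^n$ and let $w_1,\dots,w_n>0$. Suppose that, for each $i$, the function $g-w_ix_i$ is monotone and*
$$w_i\cdot\max\{\tfrac12,\ \mathrm{Cov}(g,x_i)\}\ \ge\ 1.$$
*Then (2.1) holds with $\kappa=2$.*

*Proof.* We verify the hypothesis of Lemma 2.1, so assume $\mathrm{Cov}(1_A,g)\le\frac12$. If $x_k$ is almost surely constant, then $V=0\le D$. Assume it is not, and put $\pi=Q[0<\rho<1]$.

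Let $\rho'$ be an independent copy of $\rho$. Then
$$V=\mathbf E[\min(\rho,\rho')-\rho\rho']\le\big(\mathbf E\sqrt{\rho(1-\rho)}\big)^2\le\pi\,\mathbf E[\rho(1-\rho)].$$
The first inequality bounds the minimum of $\rho(1-\rho')$ and $\rho'(1-\rho)$ by their geometric mean. The second is Cauchy–Schwarz.

For every $y$ with $0<\rho<1$ we have $1_A=x_k$. Applying (F1) conditionally on $y$ to $1_A$ and $g-w_kx_k$ gives
$$D\ge w_k\,\mathbf E[\rho(1-\rho)].$$

It remains to show that $\pi\le w_k/2$. By (F1),
$$\pi\le\mathbf E[1_A(y,1)-1_A(y,0)]\le Q[A\mid x_k=1]-Q[A\mid x_k=0].$$
Now (F3) with $S=\{k\}$ gives
$$\pi\,\mathrm{Cov}(g,x_k)\le\mathrm{Cov}(1_A,g)\le\tfrac12.$$
Since also $\pi\le1$, we get $\pi\max\{\frac12,\mathrm{Cov}(g,x_k)\}\le\frac12$. Hence $\pi\le w_k/2$ and $D\ge2V$. □

Inequality (1.1) is the case $g=w\|x\|_1$ with $w=\sqrt{n/\mathrm{Var}(\|x\|_1)}$.

**Corollary 2.1.** *For every totally positive $Q$ on $\{0,1\}^n$ there is a linear function $g$, determined by the covariance matrix of $Q$, such that $\mathrm{Var}(g)\le n$ and*
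$$\mathbf E_Pg-\mathbf E_Qg\ge2\,d_{TV}(P,Q)$$
*for all monotone reweightings $P$. If $Q$ is uniform, every function with the latter property has variance at least $n$.*

*Proof.* Give weight $2$ to the almost surely constant coordinates. On the others, minimize
$$\tfrac12\mathrm{Var}\Big(\sum w_ix_i\Big)-\sum\ln w_i$$
over $w>0$. The minimum is attained, since by (F1) the variance is at least $\sum w_i^2\,\mathrm{Var}(x_i)$. At the minimum, $g=\sum w_ix_i$ satisfies $w_i\mathrm{Cov}(g,x_i)=1$ for each nonconstant coordinate. Summing gives $\mathrm{Var}(g)\le n$, and Theorem 2.1 applies.

For uniform $Q$, taking $h=2x_i$ forces $\mathbf E[g\cdot(2x_i-1)]\ge1$ for each $i$. Bessel's inequality then gives $\mathrm{Var}(g)\ge n$. □

**Corollary 2.2.** *Let $Q$ be totally positive on $\{0,1\}^n$, let $A$ be an up-set, and let $\phi$ be monotone with $\mathrm{Cov}(\phi,x_i)>0$ for all $i$. Then*
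$$\mathrm{Cov}(1_A,\phi)\cdot\sum_{i=1}^n\frac{\mathrm{Cov}(1_A,x_i)}{\mathrm{Cov}(\phi,x_i)}\ \ge\ \mathrm{Var}(1_A)^2 .$$

*Proof.* Apply Theorem 2.1 to $g=t\phi+\sum w_ix_i$ with $w_i=1/(t\,\mathrm{Cov}(\phi,x_i))$, and take the infimum over $t>0$. □

## 3 Testing equality for monotone reweightings.

We now turn to $[0,1]^n$. The four functions theorem [2], in the form of [13, Theorem 2.1], states that if nonnegative measurable functions satisfy $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$, then $\int f_1\int f_2\le\int f_3\int f_4$. It has the following consequence.

**(F4)** Let $Q$ be totally positive and let $P$ be a monotone reweighting of $Q$. Cut each axis into finitely many intervals and record only the cell of a point. Both properties then hold on the resulting grid.

Indeed, Definitions 2 and 3 give $p(x)q(y)\le p(x\vee y)q(x\wedge y)$. Hence $P[c]\,Q[c']\le P[c\vee c']\,Q[c\wedge c']$ for all cells $c,c'$. Taking $P=Q$ gives total positivity, and taking $c\le c'$ gives monotonicity of the ratio.

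A *threshold bit* is a function $b(x)=1[x_i>\tau]$. By (F4), facts (F1)–(F3) apply to functions of finitely many threshold bits.

**Definition 4.** *A* ladder of depth $L$ *for $Q$ is a family of $N=2nL$ threshold bits. For each coordinate and each $l=1,\dots,L$, it has a* lower *bit with $Q[b=0]\in[\frac342^{-l},2^{-l}]$ and an* upper *bit with $Q[b=1]\in[\frac342^{-l},2^{-l}]$.*

**Definition 5.** *A sum $g=\sum_bw_b\,b$ with positive weights is* saturated *if, for each of its bits $b$,*
$$w_b\cdot\max\{1,\ \mathrm{Cov}(g,b)\}\ge1.$$

The tester is based on the next theorem, which is proved in Section 4.

**Theorem 3.1.** *Let $Q$ be totally positive on $[0,1]^n$. Let $g$ be a saturated sum over a ladder of depth $L$, with $\mathrm{Var}(g)\le2^L$. Then every monotone reweighting $P$ of $Q$ satisfies*
$$\mathbf E_Pg-\mathbf E_Qg\ \ge\ \frac{d_{TV}(P,Q)}{192}.$$

Let $L$ be the least positive integer with $2^L\ge38nL$, and put $N=2nL$. Then $N=O(n\log n)$ and $19N\le2^L\le38N$. Below, $C$ is a sufficiently large absolute constant.

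> **Testing equality:**
>
> 1. Draw $m=\lceil C2^L\ln N\rceil$ samples from $Q$. For each coordinate and each $l\le L$, take as thresholds the $\lceil\frac782^{-l}m\rceil$-th smallest and largest observed values. This gives $N$ bits.
> 2. Let $J=\lceil\log_2N\rceil$. Make every bit active, with weight $2^{-J}$. **For** $j=J,J-1,\dots,1$:
>    - Using fresh samples from $Q$, estimate $\mathrm{Cov}(g,b)$ to within $2^j$ for each active $b$, where $g=\sum_b w_b\,b$ is the current sum.
>    - Deactivate the bits whose estimate is at least $2^{j+1}$. Double the weights of the bits that remain active.
> 3. **Repeat** twice: draw $s=\lceil1200N(192/\varepsilon)^2\rceil$ fresh samples from each of $P$ and $Q$, and average $g$ over each sample.
> 4. If the average for $P$ is strictly larger both times, **Reject**. Otherwise **Accept**.

Two lemmas analyze Steps 2 and 3. Both hold for any family of $N\ge2$ threshold bits.

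**Lemma 3.1.** *Step 2 can be carried out with $O(N\log N)$ samples so that the following holds. If $Q$ is totally positive, then with probability at least $0.95$ the final $g$ is saturated, has weights at most $1$, and has variance at most $19N$.*

*Proof.* By (F1), any two bits have nonnegative covariance. So $\mathrm{Cov}(g,b)$ never decreases as the weights grow.

Suppose that all estimates made so far are accurate. A bit deactivated in round $j$ has $w_b=2^{-j}$ and $\mathrm{Cov}(g,b)\ge2^j$. A bit that is never deactivated ends with weight $1$. If all estimates are accurate, the final sum is therefore saturated.

We next bound the variance. Suppose a round doubles the bits in a set $U$, and let $d=\sum_{b\in U}w_b\,b$ before the doubling. Since $g-d$ is monotone, $\mathrm{Var}(d)\le\mathrm{Cov}(g,d)$. Hence
$$\mathrm{Var}(g+d)-\mathrm{Var}(g)\le3\,\mathrm{Cov}(g,d)=\sum_{b\in U}3w_b\,\mathrm{Cov}(g,b).$$
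Charge each summand to its bit. A charge is less than $9$, because a doubled bit has $\mathrm{Cov}(g,b)<3\cdot2^j$. Successive charges to the same bit at least double, so they total less than $18$. Initially $0\le g\le1$. Thus $\mathrm{Var}(g)\le19N$ for as long as the estimates are accurate.

It remains to describe the estimates. For independent $x,x'\sim Q$, the variable
$$\tfrac12\,(g(x)-g(x'))\,(b(x)-b(x'))$$
has mean $\mathrm{Cov}(g,b)$ and second moment at most $\mathrm{Var}(g)/2\le10N$. By Chebyshev's inequality, an average of $\lceil40N4^{-j}\rceil$ copies is within $2^j$ of the mean with probability at least $\frac34$. The median of $O(\log N)$ such averages fails with probability at most $1/(20NJ)$. The same samples serve all bits in a round. A union bound and a sum over $j$ finish the proof. □

**Lemma 3.2.** *Let $Q$ be totally positive and let $P$ be a monotone reweighting of $Q$. Let $g$ have weights in $[0,1]$ and variance at most $19N$ under $Q$. Suppose that $\mu=\mathbf E_Pg-\mathbf E_Qg\ge\mu_0$, where $0<\mu_0\le1$. With $s\ge1200N/\mu_0^2$ samples from each distribution, the average of $g$ for $P$ exceeds that for $Q$ with probability at least $0.95$.*

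*Proof.* By (F1) and (F4), $P[g>t]\ge Q[g>t]$ for every $t$. So the law of $g$ under $P$ is that of $G+\Delta$, where $G$ has the law of $g$ under $Q$ and $0\le\Delta\le N$. Since $\mathbf E\Delta=\mu$,
$$\mathrm{Var}_P(g)\le2\,\mathrm{Var}(G)+2\,\mathbf E\Delta^2\le38N+2N\mu.$$
By Chebyshev's inequality, the probability of failure is at most
$$\frac{N(57+2\mu)}{s\mu^2}\le\frac{59N}{s\mu_0^2}\le0.05.\qquad\square$$

**Theorem 3.2.** *Let $P,Q$ have densities on $[0,1]^n$ and let $0<\varepsilon\le1$. The algorithm* Testing equality *uses $O(n\log n/\varepsilon^2+n\log^2n)$ samples and $O(n\log n)$ arithmetic operations and comparisons per sample.*

1. *If $P=Q$, it accepts with probability at least $\frac34$.*
2. *If $Q$ is totally positive and $P$ is a monotone reweighting that is $\varepsilon$-far from $Q$, it rejects with probability at least $\frac34$.*

*Proof.* The number of samples is $O(N\log N+N/\varepsilon^2)$. Each sample costs $O(N)$ operations, including its share of the sorting in Step 1.

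Suppose $P=Q$. Given $g$, the two differences of averages are independent and symmetric about zero. Both are positive with probability at most $\frac14$.

For the second claim, consider a lower bit of level $l$. It violates Definition 4 only in one of two cases:

- at least $\frac782^{-l}m$ samples fall in the lowest $\frac342^{-l}$ fraction of the marginal;
- fewer than $\frac782^{-l}m$ samples fall in its lowest $2^{-l}$ fraction.

By the Chernoff bound, each case has probability $e^{-\Omega(2^{-l}m)}$. Upper bits are symmetric. So for large $C$, Step 1 produces a ladder with probability at least $0.95$.

If Step 2 also succeeds, then $g$ is saturated and $\mathrm{Var}(g)\le19N\le2^L$. By Theorem 3.1, Lemma 3.2 applies with $\mu_0=\varepsilon/192$. The total probability of failure is at most $4\cdot0.05<\frac14$. □

### 3.1 Lower bound.

The known lower bound for a uniform reference carries over directly.

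**Theorem 3.3** ([16]; [1, Theorem 3.3]). *For $\varepsilon\le\frac12$, every tester with the two guarantees of Theorem 3.2 uses $\Omega(n/\log^2n)$ samples.*

*Proof.* The cited result is that $\Omega(n/\log^2n)$ samples are needed to distinguish, with probability $\frac45$, the uniform distribution on $[0,1]^n$ from monotone distributions that are $\frac12$-far from it. The uniform distribution is totally positive, and samples from it can be simulated. A majority vote over a constant number of runs raises the success probability to $\frac45$. □

## 4 Key technical theorem and the proof of Theorem 3.1.

The Boolean proof used the probability that a coordinate is pivotal. For a coordinate with many values, we use instead its distance from the boundary of the up-set, and show that this distance is rarely small.

**Theorem 4.1.** *Let $Z=(Z_1,\dots,Z_n)$ take finitely many values in $\mathbb R^n$ and have a totally positive law $Q$. Let $g=\sum_iZ_i$. For each $i$, fix one* cut point *strictly between every two consecutive values of $Z_i$. Suppose there is $\Lambda\ge1$ such that*
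$$Q\big[|Z_i-t|\le\eta\big]\ \le\ \Lambda\eta\,\big(1+\mathrm{Cov}(g,1[Z_i>t])\big) \tag{4.1}$$
*for all $i$, all cut points $t$ of $Z_i$, and all $\eta>0$. Then (2.1) holds with $\kappa=1/(4\Lambda)$.*

*Proof.* We verify the hypothesis of Lemma 2.1 and keep its notation. Let $A$ be determined by $(y,Z_k)$, with $\mathrm{Cov}(1_A,g)\le\kappa/4\le1$.

Let $z_1<\dots<z_M$ be the values of $Z_k$, with cut points $t_j\in(z_j,z_{j+1})$. Write $A=\{Z_k>\theta(y)\}$, where $\theta$ is nonincreasing and takes values in $\{-\infty,t_1,\dots,t_{M-1},+\infty\}$. Put
$$\alpha_j=Q[A\mid Z_k=z_j],\qquad \delta_j=\alpha_{j+1}-\alpha_j.$$
By (F2), $\delta_j\ge0$, and clearly $\sum_j\delta_j\le1$. Since $\mathbf E[1_A\mid Z_k]=\alpha_1+\sum_j\delta_j1[Z_k>t_j]$, fact (F3) gives
$$\sum_j\delta_j\,\mathrm{Cov}(g,1[Z_k>t_j])\le\mathrm{Cov}(1_A,g)\le1. \tag{4.2}$$

Fix $\eta>0$ and a value $z_l$. The cut points within distance $\eta$ of $z_l$ are $t_c,\dots,t_{d-1}$ for some $c\le l\le d$, with $c=d$ if there are none. Each event $\{\theta<z\}$ is an up-set, so (F2) gives
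$$\begin{aligned}
Q\big[|Z_k-\theta|\le\eta\mid Z_k=z_l\big]&=Q[\theta<z_d\mid Z_k=z_l]-Q[\theta<z_c\mid Z_k=z_l]\\
&\le\alpha_d-\alpha_c=\sum_{j:\,|z_l-t_j|\le\eta}\delta_j .
\end{aligned}$$
Averaging over $Z_k$ and using (4.1) and (4.2), we get
$$Q\big[|Z_k-\theta|\le\eta\big]\le\sum_j\delta_j\,Q\big[|Z_k-t_j|\le\eta\big]\le2\Lambda\eta.$$
It follows that every event $B$ satisfies
$$\mathbf E\big[|Z_k-\theta|\,1_B\big]\ge\int_0^\infty\big(Q[B]-2\Lambda\eta\big)_+\,d\eta=\frac{Q[B]^2}{4\Lambda}. \tag{4.3}$$

We apply (4.3) to the symmetric differences $B=A\triangle A_u$, for $0<u<1$. Where $\theta$ is infinite, $\rho=1_A$ almost surely. Such points lie in none of these sets, and we count the integrands below as zero there. Since $\int_0^11_{A\triangle A_u}\,du=|1_A-\rho|$,
$$V\le\int_0^1Q[A\triangle A_u]^2\,du\le4\Lambda\,\mathbf E\big[|Z_k-\theta|\cdot|1_A-\rho|\big].$$
The product $(Z_k-\theta)(1_A-\rho)$ is nonnegative, and $\theta$ is a function of $y$. So the last expectation equals $\mathbf E\,\mathrm{Cov}(1_A,Z_k\mid y)$. By (F1) this is at most $D$, because $g-Z_k$ is monotone. Hence $D\ge V/(4\Lambda)$. □

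A sum of threshold bits is flat between its thresholds, so Theorem 4.1 does not apply to it directly. We compare it with a smoothed version, which is used only in the analysis.

*Proof of Theorem 3.1.* Cut each axis into finitely many intervals, with all ladder thresholds among the endpoints, and let $X$ be the cell of a point. Then $g$ is a function of $X$. As the mesh tends to zero, the distance between the two laws of $X$ tends to $d_{TV}(P,Q)$. By (F4), it suffices to prove the theorem on such a grid. We discard intervals of marginal probability zero.

Represent the values of $X_i$, in order, by consecutive subintervals of $[0,1]$ whose lengths are their probabilities. Call the common endpoints of these subintervals *breakpoints*. Given $X$, draw $R_i$ uniformly from the subinterval that represents $X_i$. Then $R_i$ is uniform on $[0,1]$. A bit $b$ on coordinate $i$ equals $1[R_i>s_b]$ almost surely, where $s_b=Q[b=0]$.

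For monotone $\phi=\phi(X)$, define
$$K_{i,\phi}(t)=\mathrm{Cov}(\phi,1[R_i>t])=\int_t^1\big(\mathbf E[\phi\mid R_i=r]-\mathbf E\phi\big)\,dr.$$
By (F2) this function is concave. It vanishes at $0$ and $1$, so it is nonnegative.

For $0<s<1$, put $d=\min(s,1-s)$ and define the ramp
$$\lambda_s(r)=\frac1{2d}\int_{s-d}^{s+d}1[r>t]\,dt.$$
Then $\mathrm{Cov}(\phi,\lambda_s(R_i))$ is the average of $K_{i,\phi}$ over $[s-d,s+d]$. By concavity and nonnegativity, this average lies between $\frac12K_{i,\phi}(s)$ and $K_{i,\phi}(s)$. Set
$$\gamma_i=\sum_{b\text{ on coordinate }i}w_b\,\lambda_{s_b},\qquad Z_i=\mathbf E[\gamma_i(R_i)\mid X_i],\qquad \tilde g=\sum_iZ_i .$$
Summing over all bits shows that, for every monotone $\phi$,
$$\tfrac12\,\mathrm{Cov}(\phi,g)\le\mathrm{Cov}(\phi,\tilde g)\le\mathrm{Cov}(\phi,g). \tag{4.4}$$

We now check (4.1) for $\tilde g$, with cut points $\gamma_i(t)$ where $t$ ranges over the breakpoints. By symmetry between lower and upper bits, assume $t\le\frac12$. Let $l=\min\{L,\lfloor\log_2(1/t)\rfloor\}$, let $b$ be the lower bit of level $l$ on coordinate $i$, and let $s=s_b$.

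First we show that $w_b$ is large enough.

- If $l=L$, then Cauchy–Schwarz gives $K_{i,g}(s)\le\sqrt{2^{-L}\,\mathrm{Var}(g)}\le1$.
- If $l<L$, then $s/2\le t\le\frac12$, and concavity gives $K_{i,g}(s)\le2K_{i,g}(t)$.

Since $t$ is a breakpoint, $1[R_i>t]$ is a monotone function of $X$. So (4.4) gives $K_{i,g}(t)\le2K_{i,\tilde g}(t)$. In both cases, saturation yields
$$\frac1{w_b}\le\max\{1,K_{i,g}(s)\}\le4\big(1+K_{i,\tilde g}(t)\big). \tag{4.5}$$

Next we show that $\gamma_i$ grows quickly on both sides of $t$. Here $\lambda_s(r)=\min\{1,r/(2s)\}$. Since $t\le2^{-l}\le\frac43s$, we have $\lambda_s(t)\le\frac23$. The ramp has slope at least $1$ until it reaches the value $1$, so $|\lambda_s(r)-\lambda_s(t)|\ge|r-t|/3$ for all $r\in[0,1]$. All ramps are nondecreasing, and hence
$$|\gamma_i(r)-\gamma_i(t)|\ge\frac{w_b}{3}\,|r-t|.$$
In particular, $\gamma_i(t)$ lies strictly between the two neighboring values of $Z_i$. So $Z$ is an order-preserving relabeling of $X$, and its law is totally positive.

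The subinterval representing $X_i$ lies on one side of $t$. The average distance of its points from $t$ is at least half their largest distance. Averaging the last inequality over this subinterval therefore gives
$$|Z_i-\gamma_i(t)|\ge\frac{w_b}{6}\,|R_i-t|.$$
Since $R_i$ is uniform, (4.5) implies
$$Q\big[|Z_i-\gamma_i(t)|\le\eta\big]\le\frac{12\eta}{w_b}\le48\eta\,\big(1+K_{i,\tilde g}(t)\big).$$

This is (4.1) with $\Lambda=48$. By (4.4) and Theorem 4.1,
$$\mathbf E_Pg-\mathbf E_Qg=\mathrm{Cov}(h,g)\ge\mathrm{Cov}(h,\tilde g)\ge\frac{d_{TV}(P,Q)}{192}.\qquad\square$$

## 5 Extension to discrete grids.

The tester carries over to finite grids at a cost that does not depend on their side length. On the Boolean cube it saves a logarithmic factor.

**Theorem 5.1.** *For distributions on $\{0,1,\dots,k\}^n$, the two guarantees of Theorem 3.2 can be achieved with $O(n\log n/\varepsilon^2+n\log^2n)$ samples, for every $k$. For $k=1$, they can be achieved with $O(n/\varepsilon^2+n\log n)$ samples.*

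*Proof.* Replace each sample $x$ by $(x+u)/(k+1)$, where $u$ is an independent uniform point of $[0,1)^n$. The new densities are constant on cells, and the map from points to cells commutes with $\vee$ and $\wedge$. So total positivity, monotonicity of the ratio and total variation distance are all preserved, and Theorem 3.2 applies.

For $k=1$, skip Step 1 and use the $N=n$ bits $x_1,\dots,x_n$. If $g$ is saturated, then $2g$ satisfies the hypothesis of Theorem 2.1. Hence $\mathbf E_Pg-\mathbf E_Qg\ge d_{TV}(P,Q)$. Lemmas 3.1 and 3.2 complete the proof as before. □

## 6 Conclusions and final remarks.

A monotone reweighting of a totally positive distribution can be detected with a nearly linear number of samples, although the distribution itself cannot be learned. The tester does not verify the promise, but it needs the promise only for rejection.

Three questions remain open here. The first is the exact sample complexity, since the lower bound we use leaves a polylogarithmic gap and does not address the joint dependence on $n$ and $\varepsilon$. The second is whether total positivity can be weakened to association, which asks only that monotone functions be nonnegatively correlated. Our proof needs more than that, because it conditions on coordinates in two different orders. The third is whether the square root in (1.1) can be removed at the cost of a constant factor.
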